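\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}

\title{\bf A Two Dimensional Backward Heat Problem With Unknown Diffusivity: Identifiability and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the recovery of the initial temperature $\theta=u(\cdot,\cdot,0)$ in
\[
u_t-a(t)(u_{xx}+u_{yy})=f(x,y),\qquad (x,y,t)\in(0,\pi)^2\times(0,T),
\]
from noisy grid samples of the final temperature and the source, when the diffusivity $a(t)$ is neither known nor measured. We give a necessary and sufficient condition on $f$ for the final temperature to determine both $\theta$ and the whole function $a$. Every nonzero compactly supported source satisfies it, while in one dimension no source does. Suppose that $f$ is generic, that $\theta$ has Sobolev smoothness $\alpha$, and that $a$ takes values in $[a_1,a_2]$ and has $r\ge0$ bounded derivatives. We prove that, up to powers of $\log\log n$, the minimax mean squared error on an $n\times n$ grid is
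\[
\left[\frac{1}{\log n}\exp\Big(\frac{a_2T}{2b}\sqrt{\log\log n}\Big)\right]^{\min\{\alpha/2,\;r+1\}},
\]
where $b=0.7642\ldots$ is the Landau--Ramanujan constant. When $a$ is known, the rate is $(\log n)^{-\alpha}$.
\end{abstract}

\section{Introduction}

The backward heat problem asks for the past temperature of a body whose present temperature has been measured. To undo diffusion, one normally has to know how much of it has taken place. This is a strong requirement when the diffusivity varies in time, because it calls for a record of the very period that was not observed. We show that this record can be dispensed with, and we compute what its absence costs.

Let $\Omega=(0,\pi)^2$, $T>0$ and $0<a_1<a_2$. We consider
\begin{equation}\label{pde}
\left\{\begin{array}{ll}
u_t-a(t)(u_{xx}+u_{yy})=f(x,y) & \text{in }\Omega\times(0,T),\\
u=0 & \text{on }\partial\Omega\times(0,T),\\
u(\cdot,\cdot,0)=\theta,\qquad u(\cdot,\cdot,T)=h & \text{in }\Omega,
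\end{array}\right.
\end{equation}
where $a$ is measurable and $a_1\le a\le a_2$. At the points $(x_i,y_j)=\big(\frac{\pi(2i-1)}{2n},\frac{\pi(2j-1)}{2m}\big)$, $i\le n$, $j\le m$, we observe
\begin{equation}\label{data}
d_{ij}=h(x_i,y_j)+\sigma_{ij}\epsilon_{ij},\qquad g_{ij}(t)=f(x_i,y_j)+\vartheta\xi_{ij}(t).
\end{equation}
The standard normal variables $\epsilon_{ij}$ and the Brownian motions $\xi_{ij}$ are all independent. The $\sigma_{ij}$ lie between two positive constants, and $n\le m\le n^{c_0}$ for a fixed $c_0$. Both $\theta$ and $a$ are unknown.

The model \eqref{data} is that of Minh, Khanh, Tuan and Trong \cite{MKTT}, who also allow the source to depend on time. They take $a$ as given and obtain, by spectral truncation, a mean squared error of order $(\log n)^{-\alpha}$ for smoothness $\alpha$. This is the usual rate for the problem with a known operator; see \cite{BH,Cav,MR}. Their estimator uses $a$ in every Fourier coefficient.

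Earlier work with unknown coefficients can be divided according to the data that it uses.
\begin{enumerate}
\item \emph{Data over a time interval.} Jones \cite{Jon} recovers $a(t)$ from a boundary flux when the initial state is known. A coefficient and the initial state are recovered together in \cite{YZ,ZBG}, from interior or boundary observations in time.
\item \emph{One final state, with stationary coefficients.} Choulli and Yamamoto \cite{CY} determine a zeroth order coefficient, a boundary coefficient and the initial state under sign and support conditions, the diffusion operator being known. Lin and Lin \cite{LL} determine a diffusivity $a(x)$ when the initial and boundary data are chosen by the experimenter.
\item \emph{Later data, with an unknown function of time.} Cheng, Lu and Yamamoto \cite{CLY} show that the time factor of a source is determined by later observations exactly when a M\"untz condition holds, which requires at least two space dimensions. Their initial state is zero and their diffusivity is known. See \cite{Jan} for fractional equations.
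\end{enumerate}
The paper \cite{CLY} is the closest to our uniqueness theorem, and the role of the dimension is the same there. To our knowledge, neither uniqueness nor any rate was known for the recovery of $\theta$ from the final temperature when $a(t)$ is unknown.

At first sight there are too few data, since $h$ and $\theta$ are both functions of two variables. However, the high Fourier modes of $h$ have almost forgotten $\theta$, and they sample a Laplace transform determined by $a$. Theorem \ref{unique} says exactly when these samples suffice. Our main result, Theorem \ref{main}, gives the minimax rate stated in the abstract, together with the minimax rate for $\int_0^ta$. It shows three things.
\begin{enumerate}
\item The initial temperature can be estimated at a logarithmic rate even if $a$ is merely measurable.
\item Ignorance of $a$ reduces the exponent from $\alpha$ to $\min\{\alpha/2,r+1\}$. No finite amount of smoothness of $a$ restores the lost half.
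\item The rate contains a factor, larger than every power of $\log\log n$, which reflects the density of the integers that are sums of two squares.
\end{enumerate}

Uniqueness rests on the bounded moment theorem of Mikusi\'nski and Ryll-Nardzewski \cite{MRN}. For the upper bound we prove a quantitative version of that theorem with finitely many moments, using a Blaschke product whose zeros are a thinned subset of the spectrum. For the lower bound we use the duality between moment problems and exponential sums, familiar from control theory \cite{FR}. A related square root effect for polynomials with bounded coefficients appears in \cite{BEK}.

Section 2 reduces the problem to a moment problem and settles uniqueness. Section 3 measures the ill-posedness. Section 4 constructs the estimators and proves the main theorem. Section 5 verifies the conditions on the source in examples.

\section{Moment form of Fourier coefficients}

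Let $\|\cdot\|$ be the norm of $L^2(\Omega)$. Put $\phi_p(x)=\sqrt{2/\pi}\sin px$, $\phi_{p,q}(x,y)=\phi_p(x)\phi_q(y)$ and $f_{p,q}=\langle f,\phi_{p,q}\rangle$. The set of distinct Dirichlet eigenvalues is
\[
\Sigma=\{p^2+q^2:\ p,q\ge1\}.
\]
Let $P_\lambda$ be the projection onto the eigenspace of $\lambda\in\Sigma$, and write
\[
\Pi_K=\sum_{\lambda\le K}P_\lambda,\qquad \gamma_\lambda=\|P_\lambda f\|,\qquad \|\theta\|_\alpha^2=\sum_{\lambda\in\Sigma}\lambda^\alpha\|P_\lambda\theta\|^2 .
\]
For $\alpha,E,M>0$ and an integer $r\ge0$, we use the classes
\[
\mathscr C=\{\theta:\|\theta\|_\alpha\le E\},\qquad
\mathscr A=\{a\in W^{r,\infty}(0,T):\ a_1\le a\le a_2,\ \|a^{(j)}\|_\infty\le M\text{ for }1\le j\le r\}.
\]
For $r=0$ the class $\mathscr A$ consists of all measurable $a$ with values in $[a_1,a_2]$. Positive constants $c,C$ may depend on $f$ and on the fixed parameters of the model and the classes.

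Put $A(t)=\int_0^ta$, and write $A$ for the number $A(T)$. The map $s(t)=\int_t^Ta$ is bi-Lipschitz from $[0,T]$ onto $[0,A]$. Its inverse is
\[
t(s)=T-\int_0^s\rho,\qquad \rho(s)=\frac1{a(t(s))}.
\]
Conversely, let $\rho$ be a function on an interval $[0,A]$ which lies between positive constants and has integral $T$. Then $\rho$ comes from exactly one $a$. By the chain rule, $\|\rho\|_{W^{r,\infty}}\le C$ for $a\in\mathscr A$. Solving \eqref{pde} in each eigenspace gives
\begin{equation}\label{forward}
h=\mathcal H(a,\theta,f):=\sum_{\lambda\in\Sigma}\Big[e^{-\lambda A}P_\lambda\theta+\Big(\int_0^Ae^{-\lambda s}\rho(s)\dd s\Big)P_\lambda f\Big].
\end{equation}
For a compactly supported function $\psi$ we always write
\[
\Psi(z)=\int e^{zt}\psi(t)\dd t .
\]

\begin{lemma}\label{compare}
Let $(a,\theta)$ and $(\tilde a,\tilde\theta)$ have the same source $f$, and suppose that $\delta=A-\tilde A\ge0$. Put $\psi(t)=(\tilde\rho-\rho)(\tilde A-t)$ on $[0,\tilde A]$ and $\psi=0$ elsewhere. Then
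\begin{equation}\label{identity}
e^{\lambda\tilde A}P_\lambda(\tilde h-h)=P_\lambda\tilde\theta-e^{-\lambda\delta}P_\lambda\theta+q_\lambda P_\lambda f,
\qquad q_\lambda=\Psi(\lambda)-\int_{-\delta}^0e^{\lambda t}\rho(\tilde A-t)\dd t,
\end{equation}
and
\begin{equation}\label{clock}
\delta\le\sup_{0\le t\le T}|A(t)-\tilde A(t)|\le2a_2\sup_{t\ge0}\Big|\int_t^\infty\psi\Big|.
\end{equation}
\end{lemma}

\begin{proof}
Subtracting the two formulas \eqref{forward} and substituting $s=\tilde A-t$ gives \eqref{identity}. For $t_0\in[0,T]$ put $s_0=\tilde s(t_0)$. Then
\[
t(s_0)-t_0=\int_0^{s_0}(\tilde\rho-\rho)=\int_{\tilde A-s_0}^\infty\psi .
\]
Moreover $|\tilde s(t_0)-s(t_0)|=|s(t(s_0))-s(t_0)|\le a_2|t(s_0)-t_0|$. Since $A(t)=s(0)-s(t)$, we obtain \eqref{clock}.
\end{proof}

We need two classical results about a set $\Gamma$ of positive integers.
\begin{itemize}
\item If $\sum_{\lambda\in\Gamma}1/\lambda=\infty$, $\psi\in L^1(0,A)$ and $\Psi$ is bounded on $\Gamma$, then $\psi=0$ almost everywhere \cite{MRN}.
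\item If $\sum_{\lambda\in\Gamma}1/\lambda<\infty$ and $I$ is a bounded interval, then none of the functions $e^{\lambda t}$, $\lambda\in\Gamma\cup\{0\}$, lies in the closed span of the others in $L^2(I)$ \cite{Sch,LK}.
\end{itemize}

\begin{theorem}\label{unique}
Fix $f\in L^2(\Omega)$. Let $\theta$ range over $L^2(\Omega)$, and let $a$ range over the measurable functions bounded between positive constants. The final temperature $h$ determines the pair $(a,\theta)$ if and only if
\begin{equation}\tag{M}\label{M}
\sum_{\lambda\in\Sigma:\ \gamma_\lambda\ge e^{-\eta\lambda}}\frac1\lambda=\infty\qquad\text{for every }\eta>0 .
\end{equation}
If \eqref{M} fails and $f\ne0$, every pair $(a,\theta)$ has the same final temperature as a pair $(\tilde a,\tilde\theta)$ with $\tilde\theta\ne\theta$. The same statements hold on $(0,\pi)^d$ for every $d\ge1$, with $\Sigma$ the set of its eigenvalues.
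\end{theorem}

\begin{proof}
We use only that the eigenvalues are positive integers. Let $\Gamma_\eta$ be the index set in \eqref{M}.

Assume \eqref{M}, and let $h=\tilde h$ and $\tilde A\le A$. By \eqref{identity}, $|\Psi(\lambda)|\le Ce^{\eta\lambda}$ on $\Gamma_\eta$. Hence, for $\eta<\tilde A$, the moments $\int_\eta^{\tilde A}e^{\lambda(t-\eta)}\psi(t)\dd t$ are bounded on $\Gamma_\eta$, and so $\psi=0$ on $(\eta,\tilde A)$. As $\eta$ is arbitrary, $\psi=0$. Now \eqref{clock} gives $a=\tilde a$, and \eqref{identity} gives $\theta=\tilde\theta$.

If $f=0$, then $h$ depends on $a$ only through $A$, and uniqueness fails. Suppose that \eqref{M} fails and $\gamma_{\lambda_0}\ne0$. The set $\Gamma_\eta$ shrinks as $\eta$ decreases, so we can take $\eta<A$ with $\sum_{\Gamma_\eta}1/\lambda<\infty$. The second result above, followed by mollification, gives a real $\psi\in C_c^\infty(0,\eta/2)$ with
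\[
\Psi(\lambda_0)\ne0,\qquad \Psi=0\ \text{ on }(\Gamma_\eta\cup\{0\})\setminus\{\lambda_0\}.
\]
After multiplying $\psi$ by a small constant, $\tilde\rho(s)=\rho(s)+\psi(A-s)$ defines a coefficient $\tilde a$ with $\tilde A=A$. Put $\tilde\theta=\theta-\sum_\lambda\Psi(\lambda)P_\lambda f$. The series converges because $|\Psi(\lambda)|\gamma_\lambda\le Ce^{-\eta\lambda/2}$. Then $\tilde\theta\neq\theta$, and $\tilde h=h$ by \eqref{identity}.
\end{proof}

To obtain rates, we assume that the source excites almost all eigenvalues at a polynomial level:
\begin{equation}\tag{P}\label{P}
\text{for some }\kappa>1,\qquad \#\{\lambda\in\Sigma:\ \lambda\le x,\ \gamma_\lambda<\lambda^{-\kappa}\}=O(x^{1-1/\kappa}).
\end{equation}
Section 5 shows that \eqref{P} holds on an open dense subset of $C^2(\overline\Omega)$. We assume \eqref{P} throughout Sections 3 and 4, and put
\[
\Lambda=\{\lambda\in\Sigma:\gamma_\lambda\ge\lambda^{-\kappa}\}.
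\]
Landau's theorem on sums of two squares, with its full expansion \cite[\S2]{Ser}, states that for every $J$
\begin{equation}\label{landau}
\#(\Sigma\cap[1,x])=\frac{x}{\sqrt{\log x}}\Big(b+\sum_{j=1}^J\frac{b_j}{\log^jx}+O(\log^{-J-1}x)\Big),
\end{equation}
where $b=0.7642\ldots$ and the $b_j$ are constants. (The restriction $p,q\ge1$ removes only $O(\sqrt x)$ integers.) By \eqref{P}, the same expansion holds for $\Lambda$.

In what follows $K$ is a sufficiently large parameter, and
\[
\ell=\log K,\qquad Y(K,A)=K\exp\Big(-\frac{A\sqrt\ell}{2b}\Big).
\]

\section{The ill--posedness of the problem}

With a known coefficient, an error $e^{-K}$ in $h$ hides the eigenvalues above a multiple of $K$. We now show that an unknown coefficient hides eigenvalues of size about $\sqrt K$. In this section
\[
a_0=a_2-\frac1\ell,\quad A=a_0T,\quad \tau=\frac1\ell,\quad L=K\ell^2,\quad N=\lceil\ell^2\rceil,\quad Y=Y(K,a_2T).
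\]
A quantity is called \emph{negligible} if it is $O(e^{-c\ell^2})$ for some $c>0$. It stays negligible when multiplied by a fixed power of $K$.

Let $\Sigma_L=\{0\}\cup(\Sigma\cap[1,L])$. For a real exponential sum $w(t)=\sum_{\lambda\in\Sigma_L}w_\lambda e^{\lambda t}$ we use the norm
\[
[w]=\max\Big\{\sum_\lambda|w_\lambda|,\ \sup_{0\le t\le A-2\tau}|w(t)|\Big\}.
\]

\begin{lemma}\label{disc}
There is a constant $C_1$ such that, with $\mu=(\ell^{C_1+1}Y)^{1/2}$, every such sum satisfies $|w(z)|\le C[w]$ for all complex $z$ with $|z|\le1/\mu$.
\end{lemma}

\begin{proof}
Let $[w]=1$, so that $|w|\le1$ on $(-\infty,A-2\tau]$. Put $V=\ell^{C_1}Y$. For large $K$ we have $\sqrt K\le V\le K$. We first show that
\begin{equation}\label{highcoef}
|w_\lambda|\le e^{-2\tau\lambda}\qquad(\lambda>V).
\end{equation}
The substitution $v=e^{t-A+2\tau}$ turns $w$ into a polynomial of norm at most one in $L^2(0,1)$. M\"untz's formula for the distance from $v^\lambda$ to the span of the other powers \cite[\S4.2]{BE} gives
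\[
|w_\lambda|\le\sqrt{2\lambda+1}\;e^{-(A-2\tau)\lambda}\prod_{\lambda'\in\Sigma_L\setminus\{\lambda\}}\frac{\lambda+\lambda'+1}{|\lambda-\lambda'|}.
\]
By \eqref{landau}, there are $k\le C\lambda/\sqrt\ell$ factors with $\lambda'\le2\lambda$. Each integer occurs at most twice as a denominator, so their product is at most
\[
(8\lambda)^k/k!\le\exp(C\lambda\log\ell/\sqrt\ell).
\]
For $\lambda'>2\lambda$, the logarithm of the factor is at most $2\lambda/\lambda'+4\lambda^2/\lambda'^2+2/\lambda'$. The last two terms have sum $O(\lambda/\sqrt\ell)$. Partial summation in \eqref{landau} gives
\[
\sum_{\lambda'\in\Sigma\cap(V,L]}\frac2{\lambda'}=4b\big(\sqrt{\log L}-\sqrt{\log V}\big)+O(\ell^{-1/2})
=a_2T-\big(2b(C_1-2)+o(1)\big)\frac{\log\ell}{\sqrt\ell}.
\]
Thus $\lambda^{-1}\log|w_\lambda|\le(C-2bC_1)\log\ell/\sqrt\ell$, with $C$ independent of $C_1$. Choosing $C_1$ large proves \eqref{highcoef}.

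Write $w=w_-+w_+$, where $w_-$ contains the terms with $\lambda\le V$. By \eqref{highcoef}, $|w_+(z)|\le1$ for $\re z\le\tau$. Hence $|w_-|\le2$ on $[0,\tau]$ and on the imaginary axis, while $|w_-|\le e^{V\tau}$ on $|z|=\tau$. In the quarter disc of radius $\tau$ in the first quadrant, the harmonic measure of the arc is
\[
\frac2\pi\arg\frac{\tau^2+z^2}{\tau^2-z^2}\le\frac{4|z|^2}{\pi\tau^2}.
\]
The maximum principle for $\log|w_-|$ gives $|w_-(z)|\le2\exp(4V|z|^2/(\pi\tau))$ there. By conjugation the same bound holds in the fourth quadrant. For $\re z\le0$ we have $|w(z)|\le1$. Since $\mu^2=V/\tau$, the lemma follows.
\end{proof}

The next lemma converts bounds for exponential sums into functions with prescribed moments.

\begin{lemma}\label{dual}
Let $c_\lambda\in[-1,1]$ for $\lambda\in\Sigma_L$, and let $\psi_0\in W^{r,\infty}(\mathbb R)$ be real and supported in $[0,1/\mu]$. Suppose that $\varepsilon>0$ is negligible and that
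\[
\Big|\sum_\lambda c_\lambda w_\lambda-\int w\psi_0\Big|\le\varepsilon[w]\qquad\text{for all }w.
\]
Then there are a real $\psi\in C_c^\infty(0,A-\tau)$ and a negligible $\varepsilon'$ such that
\[
\|\psi\|_{W^{r,\infty}}\le\|\psi_0\|_{W^{r,\infty}}+\varepsilon',\qquad |\Psi(\lambda)-c_\lambda|\le\varepsilon'\quad(\lambda\in\Sigma_L).
\]
\end{lemma}

\begin{proof}
Identify $w$ with the pair formed by its coefficient vector and its restriction to $[0,A-2\tau]$. The Hahn--Banach and Riesz theorems give numbers $|e_\lambda|\le\varepsilon$ and a signed measure $\omega$ on $[0,A-2\tau]$, of total variation at most $\varepsilon$, such that
\[
c_\lambda-e_\lambda=\int e^{\lambda t}\psi_0(t)\dd t+\int e^{\lambda t}\dd\omega(t)\qquad(\lambda\in\Sigma_L).
\]
Fix a probability density $\chi\in C_c^\infty(0,1)$. Put $\eta=\varepsilon^{1/(2r+2)}$, $\chi_\eta=\eta^{-1}\chi(\cdot/\eta)$ and $\psi=(\psi_0+\omega)*\chi_\eta$. Then $\|\omega*\chi_\eta\|_{W^{r,\infty}}\le C\sqrt\varepsilon$ and $\Psi(\lambda)=(c_\lambda-e_\lambda)(1+O(L\eta))$.
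\end{proof}

\begin{theorem}\label{unstable}
For large $K$, each of the following can be achieved by two pairs $(a,\theta)$ and $(\tilde a,\tilde\theta)$ in $\mathscr A\times\mathscr C$ with $\sup_\Omega|h-\tilde h|\le e^{-K\ell/5}$:
\begin{enumerate}
\item[(i)] $\|\theta-\tilde\theta\|\ge\ell^{-C}Y^{-\alpha/4}$;
\item[(ii)] $\min\{\|\theta-\tilde\theta\|,\ |A-\tilde A|\}\ge\ell^{-C}Y^{-(r+1)/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with a construction common to both cases. Take $a\equiv a_0$ and $\theta$ a multiple of $\phi_{1,1}$. Let $\psi\in C_c^\infty(0,A-\tau)$ satisfy $\|\psi\|_{W^{r,\infty}}\le2\ell^{-2}$ and $\Psi(0)\ge0$. Put
\[
\delta=a_0\Psi(0)\le\tau/2,\qquad\tilde A=A-\delta,\qquad\tilde\rho(s)=\frac1{a_0}+\psi(\tilde A-s)\quad(0\le s\le\tilde A).
\]
Then $\int\tilde\rho=T$. The corresponding coefficient satisfies $\|\tilde a-a_0\|_{W^{r,\infty}}=O(\ell^{-2})$, so $\tilde a\in\mathscr A$. With $q_\lambda$ as in \eqref{identity}, define
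\[
\tilde\theta=e^{-2\delta}\theta-\sum_{\lambda\in\Sigma,\ \lambda\le L}q_\lambda P_\lambda f .
\]
By \eqref{identity}, $\tilde h-h=\sum_{\lambda>L}e^{-\lambda\tilde A}q_\lambda P_\lambda f$. The support of $\psi$ gives $e^{-\lambda\tilde A}|q_\lambda|\le Ce^{-\lambda\tau/2}$. Since $\tau L=K\ell$,
\[
\sup_\Omega|\tilde h-h|\le C\sum_{p^2+q^2>L}e^{-\tau(p^2+q^2)/2}\le e^{-K\ell/5}.
\]
It remains to choose $\psi$ and $\theta$.

(i) By \eqref{landau} there is $\lambda_*\in\Lambda\cap[8N\mu,16N\mu]$. Put
\[
c_\lambda=\Big(\frac\lambda{\lambda_*}e^{1-\lambda/\lambda_*}\Big)^N\in[0,1].
\]
Lemma \ref{disc} and Cauchy's estimate on a circle of radius $1/(2\mu)$ give
\[
\Big|\sum_\lambda c_\lambda w_\lambda\Big|=\Big(\frac e{\lambda_*}\Big)^N\big|w^{(N)}(-N/\lambda_*)\big|\le CN!\Big(\frac{2e\mu}{\lambda_*}\Big)^N[w]\le C\Big(\frac e4\Big)^N[w].
\]
Lemma \ref{dual} with $\psi_0=0$ provides a function $\psi_1$ of negligible norm whose moments are $c_\lambda$ up to negligible errors.

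Let $v=\sum_{\lambda\in\Sigma,\,\lambda\le L}c_\lambda P_\lambda f$. Then $\|v\|\ge\gamma_{\lambda_*}\ge K^{-\kappa}$. For $\lambda\ge2\lambda_*$, the numbers $c_\lambda\le(2/e)^N$ are negligible. Therefore $\|v\|_\alpha\le C\lambda_*^{\alpha/2}\|v\|$. Take $\theta=0$ and $\psi=\pm E\psi_1/(2\|v\|_\alpha)$, with the sign chosen so that $\Psi(0)\ge0$. Then $\|\psi\|_{W^{r,\infty}}$ and $\delta$ are negligible, and $\tilde\theta=\mp Ev/(2\|v\|_\alpha)$ up to an error negligible in $\|\cdot\|_\alpha$. Hence $\tilde\theta\in\mathscr C$ and
\[
\|\tilde\theta\|\ge c\lambda_*^{-\alpha/2}\ge\ell^{-C}Y^{-\alpha/4}.
\]

(ii) Let $\delta_0=\ell^{-C_2}\mu^{-r-1}$, with $C_2\ge5$ to be chosen, and put $c_\lambda=a_0^{-1}\int_{-\delta_0}^0e^{\lambda t}\dd t$. On polynomials of degree at most $N$, consider the functional
\[
\mathcal L Q=\frac1{a_0}\int_{-\delta_0}^0Q(2\mu t)\dd t .
\]
We use Markov's inequality $\max_{[0,1]}|Q'|\le2N^2\max_{[0,1]}|Q|$. Since $2\mu\delta_0\le N^{-2}$, it gives $|\mathcal LQ|\le C\delta_0\max_{[0,1]}|Q|$ by Taylor's formula at $0$. It also shows that $|Q|$ is at least half its maximum on a subinterval of length $cN^{-2}$. With the weight $\varpi(v)=v^r(1-v)^r$ on $[0,1]$, it follows that $\max_{[0,1]}|Q|\le N^C\|Q\|_{L^2(\varpi)}$.

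Consequently $\mathcal LQ=\int_0^1QQ_0\varpi$ for a polynomial $Q_0$ of degree at most $N$ with $\|Q_0\|_{C^r[0,1]}\le N^C\delta_0$. Put $\psi_0(t)=2\mu(Q_0\varpi)(2\mu t)$ on $[0,1/(2\mu)]$ and $\psi_0=0$ elsewhere. If $C_2$ is large, then
\[
\|\psi_0\|_{W^{r,\infty}(\mathbb R)}\le N^C\mu^{r+1}\delta_0\le\ell^{-2}.
\]
We have
\[
\sum_\lambda c_\lambda w_\lambda-\int w\psi_0=\frac1{a_0}\int_{-\delta_0}^0w-\int w\psi_0 .
\]
The right side vanishes when $w$ is replaced by its Taylor polynomial of degree $N$ at $0$. By Lemma \ref{disc}, the Taylor remainder is at most $C2^{-N}[w]$ on $|t|\le1/(2\mu)$. So Lemma \ref{dual} applies.

For the resulting $\psi$, the difference $\delta-\delta_0$ and all $q_\lambda$ with $\lambda\in\Sigma_L$ are negligible. Take the multiple $\theta$ of $\phi_{1,1}$ to have $\|\theta\|_\alpha=E/2$. Then $\|\tilde\theta-e^{-2\delta}\theta\|_\alpha$ is negligible. Thus $\tilde\theta\in\mathscr C$, and both $\|\theta-\tilde\theta\|$ and $A-\tilde A$ are at least $c\delta_0$.
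\end{proof}

\section{Estimators and Convergence results}

We now show that Theorem \ref{unstable} describes the worst that can happen. In the next two lemmas $A$ is any number in $[a_1T,a_2T]$, the estimates are uniform in $A$, and
\begin{equation}\label{scales}
Y=Y(K,A),\qquad R=\ell^4\sqrt Y,\qquad\beta=\frac{\ell^8}R=\frac{\ell^4}{\sqrt Y}.
\end{equation}
The first step is to select the eigenvalues at which we interpolate. We keep almost all of $\Lambda$ between $Y$ and $K$. Near a smaller number $t$ we keep a proportion of about $t/Y$.

\begin{lemma}\label{zeros}
There is a set $Z\subset\Lambda\cap(R,K]$ such that
\begin{equation}\label{Z1}
A-2\beta\le S:=\sum_{\lambda\in Z}\frac2\lambda\le A-\beta,\qquad\sum_{\lambda\in Z}\frac1{\lambda^3}\le\frac\beta{R^2},
\end{equation}
and
\begin{equation}\label{Z2}
\sum_{\lambda\in Z\setminus\{x\}}\log\Big|\frac{\lambda+x}{\lambda-x}\Big|\le\Big(A-\frac\beta2\Big)x\qquad\text{for every }x\in Z.
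\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: the choice of $Z$.} Divide $(R,K]$ into blocks $I_j=(t_j,(1+\eta)t_j]$, with a common $\eta\in[\ell^{-3},2\ell^{-3}]$. Put $D=b\ell^{-1/2}(1-\ell^{-1/2})$. Since $R\ge K^{1/3}$, the expansion \eqref{landau} for $\Lambda$, with $J=3$, gives
\[
\#(\Lambda\cap I_j)=\frac{b|I_j|}{\sqrt{\log t_j}}\big(1+O(1/\ell)\big)\ge D|I_j|.
\]
Let $C_3$ be a large constant. For $V\in[Y/C_3,C_3Y]$ define
\[
\nu(t)=D\min\{1,(t/V)^{1-1/\ell}\}.
\]
Let $Z$ consist of $n_j=\lfloor\int_{I_j}\nu\rfloor$ points of $\Lambda$ from each block $I_j$. The function $\nu$ is nondecreasing and $\nu(t)/t$ is decreasing, so
\begin{equation}\label{nu}
\nu(t)\le\nu(x)\max\{1,t/x\}\qquad(t,x>0).
\end{equation}
Also $DR/V\le\nu(R)\le eDR/V$. Hence $\nu(R)=o(\beta)$, and $\int_{I_j}\nu\ge\eta R\nu(R)\ge1/\eta$. The latter bound gives $n_j=(1+O(\eta))\int_{I_j}\nu$. By \eqref{nu}, $\sum_Z\lambda^{-3}\le C\nu(R)/R^2$, which proves the second part of \eqref{Z1}.

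Since $2D\log(K/Y)=A+O(D)$, we have
\[
S=2(1+O(\eta))\int_R^K\frac{\nu(t)}t\dd t=A+2D\log\frac YV+O(D).
\]
For large $K$ the last implied constant is independent of $C_3$. Choose $C_3$ so that $S>A$ at $V=Y/C_3$ and $S<A-D$ at $V=C_3Y$. As $V$ increases, $S$ decreases by jumps of size at most $\sum_j2/t_j\le4/(\eta R)<\beta$. Since $\beta=o(D)$, some value of $V$ gives the first part of \eqref{Z1}. We fix this value.

\emph{Step 2: an integral inequality.} Put
\[
k(v)=\frac2v-\log\Big|\frac{v+1}{v-1}\Big|,\qquad
H(v)=\int_0^vv'k(v')\dd v'=v+\frac{1-v^2}2\log\Big|\frac{1+v}{1-v}\Big|.
\]
On $(0,1)$ we have $H(v)\ge v$. On $(1,\infty)$ we have $k<0$ and $H(\infty)=0$, so $H\ge0$ there. The function $\omega(t)=\nu(t)/t$ satisfies $-\omega'(t)\ge\omega(t)/(\ell t)$. For $x\le K$, integration by parts gives
\begin{align*}
\int_0^Kk(t/x)\nu(t)\dd t&=x^2H(K/x)\,\omega(K)-\int_0^Kx^2H(t/x)\,\omega'(t)\dd t\\
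&\ge\frac x\ell\int_0^x\omega(t)\dd t\ \ge\ \frac{x\nu(x)}\ell .
\end{align*}
As $k(v)\le2/v$, the integral over $(0,R)$ is at most $3x\nu(R)$. Therefore
\begin{equation}\label{slack}
\int_R^Kk(t/x)\nu(t)\dd t\ge\frac{x\nu(x)}\ell-3x\nu(R).
\end{equation}

\emph{Step 3: from the integral to the sum.} Let $x\in Z$. We compare $\sum_{\lambda\in Z\setminus\{x\}}k(\lambda/x)$ with the integral in \eqref{slack}.

The block containing $x$ and its neighbours contain $O(\eta x\nu(x))$ points of $Z$. At these points $|k(\lambda/x)|\le C\ell$, because $|\lambda-x|\ge1$. So these blocks contribute $O(\eta\ell x\nu(x))$ to the sum. Their contribution to the integral obeys the same bound, since the singularity of $k$ is logarithmic.

For the other blocks we use
\[
|k(v)|+v|k'(v)|\le\frac C{v|1-v^2|}.
\]
With $v=t/x$, the right side varies by a bounded factor on each of them. By \eqref{nu} and the formula for $n_j$, the total error on these blocks is at most
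\[
C\eta x\nu(x)\int_{v\ge1/K,\ |v-1|\ge\eta/2}\frac{\max\{1,v\}}{v|1-v^2|}\dd v\le C\eta\ell\,x\nu(x).
\]
Since $\eta\ell=o(1/\ell)$, these errors are absorbed by the positive term in \eqref{slack}. Thus $\sum_{\lambda\ne x}k(\lambda/x)\ge-3x\nu(R)$. The left side of \eqref{Z2} is therefore at most $(S+3\nu(R))x\le(A-\beta/2)x$.
\end{proof}

We can now prove the quantitative theorem on bounded moments.

\begin{lemma}\label{moments}
Let $\psi$ vanish outside $[0,A]$ and satisfy $\|\psi\|_{W^{r,\infty}(0,A)}\le1$. Suppose that $|\Psi(\lambda)|\le K^\kappa$ for all $\lambda\in\Lambda\cap[1,K]$. Then
\[
\sup_{t\ge0}\Big|\int_t^\infty\psi\Big|+\sup_{0\le\lambda\le1/\beta}|\Psi(\lambda)|\le C\beta^{r+1}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a bound in a half disc.} The function $\Phi(z)=e^{-Az}\Psi(z)$ is bounded by $A$ for $\re z\ge0$. Let
\[
B(z)=\prod_{\lambda\in Z}\frac{\lambda-z}{\lambda+z},\qquad U(z)=\sum_{x\in Z}\frac{\Phi(x)}{B'(x)(z-x)}.
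\]
By \eqref{Z2}, $|B'(x)|\ge(2K)^{-1}e^{-(A-\beta/2)x}$ for $x\in Z$. Since $\beta R=\ell^8$, we get $|\Phi(x)/B'(x)|\le2K^{\kappa+1}e^{-\ell^8/2}$. Hence $|U|\le1$ on the imaginary axis and for $|z|\le R/2$.

The function $\Phi/B-U$ is holomorphic and bounded in the right half plane, and $|B|=1$ on the imaginary axis. By the maximum principle, $|\Phi/B-U|\le A+1$. For $\re z\ge0$ and $|z|\le R/2$, \eqref{Z1} gives
\[
-\log|B(z)|\ge\sum_{\lambda\in Z}\frac{2\lambda\re z}{\lambda^2+|z|^2}\ge\Big(S-2|z|^2\sum_{\lambda\in Z}\lambda^{-3}\Big)\re z\ge(A-3\beta)\re z.
\]
It follows that
\begin{equation}\label{halfdisc}
|\Psi(z)|\le Ce^{3\beta\re z}\qquad(\re z\ge0,\ |z|\le R/2).
\end{equation}

\emph{Step 2: Gaussian averages.} Put $\tau=\ell/R=\beta/\ell^7$ and $G(t)=(4\pi\tau^2)^{-1/2}e^{-t^2/(4\tau^2)}$. For real $\lambda\in[0,1/\beta]$ define
\[
\Xi_\lambda(t)=\int_t^\infty e^{\lambda(s-t)}\psi(s)\dd s\qquad(t\in\mathbb R).
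\]
For $\re z>\lambda$ we have $\int_{\mathbb R}e^{zt}\Xi_\lambda(t)\dd t=\Psi(z)/(z-\lambda)$. Fourier inversion gives
\[
(\Xi_\lambda*G)(t)=\frac1{2\pi i}\int_{\re z=R}\frac{\Psi(z)}{z-\lambda}\,e^{\tau^2z^2-zt}\dd z.
\]
Move the path to the right half of the circle $|z|=R/2$, continued along the imaginary axis in both directions. The pole is not crossed, and $|z-\lambda|\ge R/4$ on the new path. On the half circle,
\[
\tau^2\re(z^2)\le\tau^2R\re z-\ell^2/4\le\beta\re z-\ell^2/4 .
\]
On the two rays $|\Psi|\le A$, and the Gaussian factor makes the integral $O(e^{-\ell^2/4})$. Together with \eqref{halfdisc}, this gives
\begin{equation}\label{gauss}
|(\Xi_\lambda*G)(t)|\le Ce^{-\ell^2/4}\qquad(t\ge4\beta).
\end{equation}
The right side is smaller than any fixed power of $\beta$.

\emph{Step 3: removal of the averaging.} Fix $t_*\in[0,A]$. Let $Q$ be the Taylor polynomial of degree $r$ of $\Xi_0|_{[0,A]}$ at $t_*$. Then $|\Xi_0-Q|\le C|t-t_*|^{r+1}$ on $[0,A]$, and $|\Xi_0-Q|\le C(1+|t|)^r$ elsewhere. Choose an interval $I\subset[4\beta,A-4\beta]$ of length $\beta$ within distance $5\beta$ of $t_*$. For $t\in I$, the complement of $[0,A]$ is at distance at least $4\ell^7\tau$ from $t$. Hence $(\Xi_0-Q)*G=O(\beta^{r+1})$ on $I$.

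By \eqref{gauss}, the polynomial $Q_1=Q*G$ is therefore $O(\beta^{r+1})$ on $I$. It has degree at most $r$, so equivalence of norms after rescaling gives $|Q_1^{(j)}(t_*)|\le C\beta^{r+1-j}$. Since $Q=\sum_j(-\tau^2)^jQ_1^{(2j)}/j!$, we obtain $|\Xi_0(t_*)|=|Q(t_*)|\le C\beta^{r+1}$. This is the first estimate.

Finally, $\Xi_\lambda(t)=e^{-\lambda t}\Psi(\lambda)$ for $t\le0$. For $t>0$, integration by parts with $\psi=-\Xi_0'$ gives
\[
|\Xi_\lambda(t)-e^{-\lambda t}\Psi(\lambda)|=e^{-\lambda t}\Big|\int_0^te^{\lambda s}\psi(s)\dd s\Big|\le2\sup|\Xi_0|.
\]
Convolve with $G$ and use \eqref{gauss} at $t=4\beta$. This yields $e^{-4\beta\lambda+\tau^2\lambda^2}|\Psi(\lambda)|\le C\beta^{r+1}$. The second estimate follows because $\beta\lambda\le1$.
\end{proof}

The next lemma is the stability estimate for the inverse problem. The two coefficients are not assumed to be close.

\begin{lemma}\label{stable}
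Let $(a,\theta),(\tilde a,\tilde\theta)\in\mathscr A\times\mathscr C$, and suppose that $\|\Pi_K(h-\tilde h)\|\le e^{-2a_2TK}$. Put $\beta=\ell^4Y(K,\min\{A,\tilde A\})^{-1/2}$. Then
\[
\sup_t|A(t)-\tilde A(t)|\le C\beta^{r+1},\qquad\|\theta-\tilde\theta\|\le C\beta^{\min\{\alpha/2,\,r+1\}}.
\]
\end{lemma}

\begin{proof}
Assume $\tilde A\le A$ and use the notation of Lemma \ref{compare}. We have $\|\psi\|_{W^{r,\infty}(0,\tilde A)}\le C$. For $\lambda\in\Lambda\cap[1,K]$, \eqref{identity} gives $|q_\lambda|\gamma_\lambda\le C$, so $|\Psi(\lambda)|\le CK^\kappa$. Apply Lemma \ref{moments} on $[0,\tilde A]$ to a fixed multiple of $\psi$. With \eqref{clock}, it gives the first estimate. It also gives $\delta\le C\beta^{r+1}$, and $|q_\lambda|\le C\beta^{r+1}$ for $\lambda\le1/\beta$.

Since $1-e^{-\lambda\delta}\le(\lambda\delta)^{\min\{1,\alpha/2\}}$, summing the squares in \eqref{identity} gives
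\[
\|\Pi_{1/\beta}(\theta-\tilde\theta)\|\le e^{-a_2TK}+E\delta^{\min\{1,\alpha/2\}}+C\beta^{r+1}\|f\|.
\]
The remaining modes have norm at most $2E\beta^{\alpha/2}$. Each of these terms is $O(\beta^{\min\{\alpha/2,r+1\}})$.
\end{proof}

We turn to the data \eqref{data}. Put $K=\log n/(10a_2T)$. Following \cite{MKTT}, form the empirical coefficients
\[
\hat h_{p,q}=\frac{\pi^2}{nm}\sum_{i,j}d_{ij}\phi_{p,q}(x_i,y_j),\qquad
\hat f_{p,q}=\frac{\pi^2}{nm}\sum_{i,j}g_{ij}(T)\phi_{p,q}(x_i,y_j).
\]
Let $\hat h$ and $\hat f$ be the corresponding sums over $p^2+q^2\le K$. We define $(\hat a,\hat\theta)\in\mathscr A\times\mathscr C$ as a minimizer, to within $n^{-1/4}$, of
\begin{equation}\label{estimator}
\mathcal J(a,\theta)=\|\Pi_K\mathcal H(a,\theta,\hat f)-\hat h\|.
\end{equation}
The functional is continuous in the topology of $L^1\times L^2$. Taking the first acceptable element of a fixed dense sequence therefore gives a measurable choice. Put $\hat A(t)=\int_0^t\hat a$.

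\begin{lemma}\label{fit}
Let $f\in C^1(\overline\Omega)$. Uniformly over $\mathscr A\times\mathscr C$, with probability at least $1-CK^2n^{-1/2}$,
\[
\|\Pi_K(\mathcal H(\hat a,\hat\theta,f)-h)\|\le e^{-2a_2TK}.
\]
\end{lemma}

\begin{proof}
By \eqref{forward}, $\|h\|_2^2=\sum(p^2+q^2)^2h_{p,q}^2\le C$. The Cauchy--Schwarz inequality gives $\sum(p^2+q^2)^{1/4}|h_{p,q}|\le C$, so $h$ is bounded in $C^{1/2}(\overline\Omega)$. For $p^2+q^2\le K$, the biases of $\hat h_{p,q}$ and $\hat f_{p,q}$ are errors of the midpoint rule, and are thus $O(K^{1/4}n^{-1/2})$. Their variances are $O(1/(nm))$. Hence
\[
\mathbb E\big(\|\hat h-\Pi_Kh\|^2+\|\hat f-\Pi_Kf\|^2\big)\le CK^2/n .
\]
By Markov's inequality, both norms are at most $n^{-1/4}$ with the stated probability.

The multipliers of $P_\lambda f$ in \eqref{forward} are at most $T$. On this event, therefore, $\mathcal J(a,\theta)\le(1+T)n^{-1/4}$ and $\mathcal J(\hat a,\hat\theta)\le(2+T)n^{-1/4}$. The norm in the lemma is then at most $(3+2T)n^{-1/4}$. For large $n$ this is less than $n^{-1/5}=e^{-2a_2TK}$.
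\end{proof}

We come to the main theorem.

\begin{theorem}\label{main}
Let $f\in C^1(\overline\Omega)$ satisfy \eqref{P}. Let $\alpha>0$, let $r\ge0$ be an integer, and put
\[
Y_n=\log n\cdot\exp\Big(-\frac{a_2T}{2b}\sqrt{\log\log n}\Big),\qquad\zeta=\min\Big\{\frac\alpha2,\ r+1\Big\}.
\]
For all large $n$, the estimators defined by \eqref{estimator} satisfy
\[
\sup_{\mathscr A\times\mathscr C}\mathbb E\|\hat\theta-\theta\|^2\le C\Big(\frac{(\log\log n)^8}{Y_n}\Big)^{\zeta},\qquad
\sup_{\mathscr A\times\mathscr C}\mathbb E\sup_t|\hat A(t)-A(t)|^2\le C\Big(\frac{(\log\log n)^8}{Y_n}\Big)^{r+1}.
\]
Conversely, let $\theta^*$ and $A^*$ be any estimators based on \eqref{data}, possibly using exact knowledge of $f$. Then
\[
\sup_{\mathscr A\times\mathscr C}\mathbb E\|\theta^*-\theta\|^2\ge\frac{(\log\log n)^{-C}}{Y_n^{\zeta}},\qquad
\sup_{\mathscr A\times\mathscr C}\mathbb E|A^*-A(T)|^2\ge\frac{(\log\log n)^{-C}}{Y_n^{r+1}}.
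\]
\end{theorem}

\begin{proof}
On the event of Lemma \ref{fit}, apply Lemma \ref{stable} to $(a,\theta)$ and $(\hat a,\hat\theta)$. Since $K$ is a fixed multiple of $\log n$,
\[
Y(K,\min\{A,\hat A\})\ge Y(K,a_2T)\ge cY_n .
\]
Thus $\beta^2\le C(\log\log n)^8/Y_n$. Both losses are bounded, so the complementary event contributes $O(K^2n^{-1/2})$. This proves the upper bounds.

For the lower bounds, apply Theorem \ref{unstable} with $K=\log n$, so that $Y=Y_n$. In either of its cases, the processes $g_{ij}$ have the same law under the two pairs. The Kullback--Leibler divergence between the two laws of the data is therefore
\[
\sum_{i,j}\frac{(h-\tilde h)^2(x_i,y_j)}{2\sigma_{ij}^2}\le Cn^{1+c_0-\frac25\log\log n}\longrightarrow0 .
\]
By Le Cam's two point inequality \cite[Chapter 2]{Tsy}, the maximal risk is at least a fixed multiple of the squared distance between the two parameters. Cases (i) and (ii) together give the bound for $\theta$. Case (ii) gives the bound for $A(T)$.
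\end{proof}

\noindent{\bf Remark.} The proof shows that, at a given pair $(a,\theta)$, the upper bounds hold with the true value $A(T)$ in place of $a_2T$. For $r\ge1$ the diffusivity itself is recovered uniformly. Indeed, $\hat A(t)-A(t)$ is bounded in $W^{r+1,\infty}$, so interpolation gives $\mathbb E\|\hat a-a\|_\infty^2\le C((\log\log n)^8/Y_n)^r$.

\section{Examples}

We check conditions \eqref{M} and \eqref{P} for concrete sources. By \eqref{landau}, \eqref{P} implies \eqref{M}.

\medskip
\textit{Example 1: generic smooth sources.} Let $f\in C^2(\overline\Omega)$. Integrate by parts once in each variable and apply the Riemann--Lebesgue lemma. As $\min\{p,q\}\to\infty$,
\[
\frac\pi2\,pq\,f_{p,q}=f(0,0)-(-1)^pf(\pi,0)-(-1)^qf(0,\pi)+(-1)^{p+q}f(\pi,\pi)+o(1).
\]
Suppose that the four signed sums of corner values on the right are nonzero. This is an open dense condition, satisfied for instance by $f=xy$. Then $|f_{p,q}|\ge c/(p^2+q^2)$ whenever $\min\{p,q\}\ge p_0$. Only $O(\sqrt x)$ pairs with $p^2+q^2\le x$ have $\min\{p,q\}<p_0$. So \eqref{P} holds with $\kappa=2$, and Theorem \ref{main} applies.

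\medskip
\textit{Example 2: interior heaters.} We prove that \emph{every nonzero $f\in L^2(\Omega)$ with compact support in $\Omega$ satisfies \eqref{M}}. We use Tur\'an's lemma \cite{Naz}: for a trigonometric polynomial with $k$ exponential terms, the sum of the moduli of the coefficients is at most $C_I^k$ times its supremum on a given interval $I$.

We first prove a claim in one variable. Given an interval $I\subset(0,\pi)$ and $\eta>0$, there is $c(\eta)>0$ such that the following holds for each fixed $p_0$ and all large $R$. Suppose that $\|g\|_{L^2(0,\pi)}\le1$, that $g=0$ on $I$, and that the sine coefficients satisfy $|g_p|\le e^{-\eta R}$ for all but at most $c(\eta)R$ exceptional indices $p\le R$. Then $|g_{p_0}|\le e^{-c(\eta)R}$.

Indeed, the Gaussian bound for the heat kernel shows that $\sum_pg_pe^{-p^2/R}\phi_p$ is exponentially small in $R$ on the middle third of $I$. So is the sum of the terms that are nonexceptional or have $p>R$. The exceptional terms therefore form a trigonometric polynomial with at most $2c(\eta)R$ exponentials which is $O(e^{-c'R})$ there, where $c'$ depends only on $I$ and $\eta$. Tur\'an's lemma proves the claim once $c(\eta)\le\eta$ is small enough.

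Now let $\|f\|=1$, fix $\eta>0$, and put $c_1=c(\eta)$ and $c_2=c(c_1)$. Here $I$ is an interval near $0$ that misses both projections of the support of $f$. Let
\[
\mathcal E=\{(p,q):|f_{p,q}|\ge e^{-\eta(p^2+q^2)}\}.
\]
Suppose that $\#(\mathcal E\cap[1,R]^2)\le c_1c_2R^2/2$ for arbitrarily large $R$. At most $R$ pairs have $p^2+q^2<R$. So $|f_{p,q}|\le e^{-\eta R}$ on $[1,R]^2$ with at most $c_1c_2R^2$ exceptions. All but at most $c_2R$ rows $q\le R$ then contain at most $c_1R$ exceptions. For these rows the claim, applied to $\int f(\cdot,y)\phi_q(y)\dd y$, gives $|f_{p_0,q}|\le e^{-c_1R}$. Applying it again to $\int f(x,\cdot)\phi_{p_0}(x)\dd x$ gives $|f_{p_0,q_0}|\le e^{-c_2R}$. Since $p_0,q_0$ are arbitrary, $f=0$, which is a contradiction.

Thus $\#(\mathcal E\cap[1,R]^2)\ge cR^2$ for all large $R$. The number $r_2(\lambda)$ of representations of $\lambda$ as a sum of two squares satisfies $\sum_{\lambda\le x}r_2(\lambda)^2=O(x\log x)$ \cite{Ram}. By the Cauchy--Schwarz inequality, at least $cx/\log x$ eigenvalues $\lambda\le x$ have $\gamma_\lambda\ge e^{-\eta\lambda}$, for all large $x$. Partial summation gives \eqref{M}.

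\medskip
\textit{Example 3: failure of uniqueness.} Condition \eqref{M} fails when $f$ has a finite sine expansion, and in particular for the homogeneous equation. On the interval $(0,\pi)$ it fails for every source, because $\sum p^{-2}<\infty$. Recovery without knowledge of $a$ thus needs both a source and a second space dimension.

\medskip
\textit{Example 4: modulated sources.} Let the source be $\varphi(t)f(x,y)$, where $\varphi$ is known and lies between positive constants. In the new time variable $\int_0^t\varphi$, the equation has the steady source $f$ and the diffusivity $a/\varphi$. Theorem \ref{unique} therefore holds for these sources as well.

\section{Conclusion}

In the two dimensional backward heat problem with a steady source, the history of the diffusivity need not be known. The final temperature determines it, together with the initial temperature, exactly when the source satisfies \eqref{M}. For generic sources and noisy grid data, a least squares estimator attains the minimax rate $Y_n^{-\min\{\alpha/2,r+1\}}$ up to a power of $\log\log n$. We have not determined that power. Rates for sources that satisfy \eqref{M} but not \eqref{P}, and sources with a general dependence on time, are also not treated here.

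\end{document}
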